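# Zero duality gap for countably infinite monotropic programming: the infinite line is the only obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed subspace of $\mathbb R^I$, with $I$ countable. We say that $S$ has an *infinite line* if setting some coordinates to zero leaves a plane on which infinitely many coordinates are pairwise non-proportional. We prove that every feasible linear program over $S$, with a continuous objective and arbitrary bounds on the variables, has zero duality gap if and only if $S$ has no infinite line. In that case the gap also vanishes for every separable sum of proper closed convex functions, all but finitely many of them nonnegative, provided that the primal and dual problems are feasible. The multipliers have finite support, and no interiority, closedness, compactness or transversality condition is needed. For an arbitrary index set, the same condition characterizes the validity of the Farkas lemma for all sign constraints.

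*Keywords:* Monotropic programming; Zero duality gap; Infinite linear programming; Farkas lemma; Elementary vectors; Excluded minors

## 1. Introduction

Monotropic programming is the minimization of a sum of convex functions of one variable over a subspace. Rockafellar [1,2] proved that, with finitely many variables and closed functions, a feasible problem of this kind has no duality gap. As in linear programming, no constraint qualification is required. We ask for which subspaces this remains true when there are infinitely many variables. The problem is

$$\min \sum_{i\in I} f_i(x_i)\quad\text{subject to } x\in S, \tag{P}$$

where $S$ is a closed subspace of the product space $\mathbb R^I$. Its dual is

$$\max\ -\sum_{i\in I} f_i^*(v_i)\quad\text{subject to } v\in S^\perp , \tag{D}$$

where $S^\perp$ consists of finitely supported vectors. *Zero duality gap* means that the optimal values $v(P)$ and $v(D)$ agree, whether or not they are attained.

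Bertsekas [3] and Boţ and Csetnek [4] extended Rockafellar's theorem to finitely many vector variables, assuming that certain sums of $\epsilon$-subdifferentials are closed. Burachik and Majeed [5], whose paper is our starting point, allowed infinite sums and a cone constraint. They obtained strong duality from conditions that include the weak* closedness of a sum of epigraphs. Necessary and sufficient conditions for an individual problem were later given by Borwein, Burachik and Yao [6] for finite sums, and by Luc and Volle [7] for infinite sums. Another approach passes to the limit in finite truncations, under a transversality condition or related assumptions; see Romeijn, Smith and Bean [8] and Ghate [9]. These conditions involve the objective function and have to be checked for each problem.

Some restriction is necessary, since linear programs with finitely many variables and infinitely many inequalities can have a gap [10,11]. For instance, the inequalities $s+t/n\ge0$, $n\ge1$, imply $s\ge 0$, but no finite subsystem does. This example consists of infinitely many directions in a plane. We say that $S$ has an *infinite line* if such a plane can be obtained from $S$ by setting some coordinates to zero.

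Our main result, Theorem 3.1, shows that this two-dimensional example is the only obstruction. For countable $I$, all feasible linear programs over $S$ have zero duality gap exactly when $S$ has no infinite line. The gap then vanishes for all proper closed convex $f_i$, provided that all but finitely many are nonnegative and that (P) and (D) are feasible. The criterion depends only on which sets of coordinates are linearly dependent on $S$, that is, on the matroid of $S$. It covers totally unimodular systems and locally finite networks with arbitrary gains (Corollary 3.2). It also covers systems that contain finite lines of every length (Example 3.1), so it does not reduce to a bound on the length of lines.

The closest structural result that we know is due to Bowler and Joó [12, Section 5]. They prove the Farkas lemma for finitary oriented matroids that are binary, that is, have no four-point line as a minor. They also record a counterexample of Kaspar, which is an infinite line. Corollary 3.1 identifies the exact hypothesis for real linear systems of any cardinality.

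The main step is Theorem 3.2, which splits a limit of elementary vectors. Its proof uses the classical theory of 2-separations in matroids [13,14]. We then adapt the proof of Choquet's theorem [15] to obtain an infinite version of Rockafellar's conformal decomposition (Theorem 3.3).

The paper is organized as follows. Section 2 contains definitions and known results. In Section 3 we state and prove the duality theorem, and end with applications and examples. Section 4 concludes. Three lemmas from finite dimensional linear algebra are proved in the Appendix.

## 2. Preliminaries

The topological dual of $\mathbb R^I$ is the space $\mathbb R^{(I)}$ of finitely supported vectors. For a closed subspace $S\subseteq \mathbb R^I$ put $V:=\mathbb R^{(I)}/S^\perp$, and let $a_k\in V$ be the class of the $k$th unit vector. Then $S$ is the space of all linear functionals on $V$, with $x(a_k)=x_k$. For $Z\subseteq I$ write
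$$S_Z:=\{x\in S: x_k=0\text{ for all }k\in Z\}.$$
A nonzero $g\in S$ is *elementary* if its support is minimal. Equivalently, its kernel in $V$ is spanned by some of the $a_k$.

**Theorem 2.1** (Rockafellar [2, Chapters 10 and 11]). *Let $I$ be finite.*

1. *If the $f_i$ are proper, closed and convex, and (P) is feasible, then $v(P)=v(D)$.*
2. *Every nonnegative vector of $S$ is a sum of nonnegative elementary vectors of $S$.*

**Definition 2.1.** Let $(p_k)_{k\in Q}$ be a family in a vector space $L$, and let $\langle R\rangle$ denote the span of $\{p_k:k\in R\}$. Let $E$ be a subspace with $L=E+\langle Q\rangle$.

1. A set $B\subseteq Q$ is *independent over $E$* if its vectors are linearly independent in $L/E$. It is a *base for $E$* if they form a basis of $L/E$. In that case $\pi_B$ denotes the projection onto $E$ along $\langle B\rangle$.
2. A *circuit over $E$* is a minimal set $C$ that is not independent over $E$. It carries a relation $\sum_{k\in C}\lambda_kp_k=t\in E$ with all $\lambda_k\neq0$, unique up to a scalar. We call $t$ its *trace*.
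3. A *point* is a one-dimensional subspace. The points *of* a family are those spanned by its nonzero members.

Unless another family is named, these terms refer to $(a_k)_{k\in I}$ in $V$. We use the following facts without comment.

- If $E\subseteq E'$, every base $B$ for $E$ contains a base $B'$ for $E'$, and $\pi_B=\pi_B\pi_{B'}$.
- If $B$ is a base for $E$ and $k\notin B$, then $B\cup\{k\}$ contains exactly one circuit over $E$. It contains $k$ and has trace $\pi_B(p_k)$.
- If $C$ is a circuit over $E$ with trace $t$ and $l\in C$, then $p_l\in\lambda_l^{-1}t+\langle C\setminus\{l\}\rangle$. If $t$ lies outside a subspace $A\subseteq E$, then $C$ is independent over $A$.

**Remark 2.1.** An infinite family of pairwise non-proportional vectors is in *general position* in a subspace $H$ if it lies in $H$ and each proper subspace of $H$ contains only finitely many members. In a finite dimensional space, every family with infinitely many points has such a subfamily: take a minimal $H$ containing infinitely many of its points. A linear map of rank at least two on $H$ sends this subfamily to a family with infinitely many points.

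**Definition 2.2.** The subspace $S$ has an *infinite line* if there is $Z\subseteq I$ such that $V/\langle Z\rangle$ has dimension two and the images of the $a_k$ in it have infinitely many points.

Since $S_Z$ is the dual of $V/\langle Z\rangle$, this is the notion described in the Introduction. In matroid language, it is a $U_{2,\infty}$ minor.

A *finite extension* of $S$ is a subspace
$$\{(x,\langle c^1,x\rangle,\dots,\langle c^m,x\rangle):x\in S\},\qquad m\ge0,\quad c^j\in\mathbb R^{(I)}.$$
It corresponds to adjoining finitely many vectors of $V$ to the family $(a_k)$.

If $F\subseteq V$ is finite dimensional and $\langle Z\rangle\cap F=0$, let $P(F,Z)$ be the set of points spanned by nonzero vectors of the sets $F\cap(a_k+\langle Z\rangle)$, $k\in I$. This set increases with $Z$.

**Lemma 2.1.** *Assume that $S$ has no infinite line. Then every set $P(F,Z)$ is finite. Moreover, no infinite line is created by passing to $S_Z$, to a subfamily of $(a_k)$, or to a finite extension.*

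**Proof.** Suppose that $V/\langle Z\rangle$ is finite dimensional and that the $a_k$ have infinitely many points in it. Take a subfamily in general position, and extend two of its members to a basis of $V/\langle Z\rangle$ chosen from the $a_k$. Adding the other indices of this basis to $Z$ gives an infinite line, by Remark 2.1. Hence there are finitely many points in every finite dimensional quotient $V/\langle Z\rangle$.

The first assertion follows by enlarging $Z$ until $V=F\oplus\langle Z\rangle$. It implies the assertion about subfamilies, and the case of $S_Z$ is immediate. If a set $Z$ of indices of a finite extension spans a subspace of codimension two, then $\langle Z\cap I\rangle$ has finite codimension, and the first paragraph applies. □

We need a way to record limits of projections. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$; "almost all $n$" refers to $\mathcal U$. Let $\mathbb K:=\mathbb R^{\mathbb N}/\mathcal U$, an ordered field containing $\mathbb R$. For a finite dimensional $E\subseteq V$, let $\widehat E:=E^{\mathbb N}/\mathcal U$. This is a $\mathbb K$-space of the same dimension, and it contains $E$. Square brackets denote classes of sequences. Finitely many vectors of $\widehat E$ are linearly independent if and only if their representatives are independent for almost all $n$, as one sees from determinants.

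**Definition 2.3.** Given bases $B_n$ for $E$, the map $\pi:V\to\widehat E$, $\pi(v):=[\pi_{B_n}(v)]$, is a *limit projection onto $E$*. Its *limit elements* are the vectors $[\pi_{B_n}(a_{k_n})]$ with $k_n\in I$.

The map $\pi$ is the identity on $E$, and each $\pi(a_k)$ is a limit element. If $F\subseteq E$ and some limit elements form a base for $\widehat F$ in $\widehat E$, then $\pi$ followed by the projection along them is a limit projection onto $F$.

## 3. Duality results

### 3.1. Primal and dual problems

A family $(f_i)_{i\in I}$ is *admissible* if each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $f_i\geq0$ for all but finitely many $i$. The sum in (P) is then well defined. We call (P) *feasible* if $v(P)<+\infty$.

In that case the sum in (D) is also well defined, because $-f_i^*(0)=\inf f_i$. The Fenchel–Young inequality gives $v(D)\le v(P)$. We call (D) *feasible* if $v(D)>-\infty$.

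Problem (P) is a *linear program* if $f_i(t)=c_it+\delta_{T_i}(t)$, where $c\in\mathbb R^{(I)}$ and $\delta_{T_i}$ is the indicator function of a nonempty closed interval, possibly unbounded. An *orthant* is a product $O=\prod_i O_i$ in which each $O_i$ is $\{0\}$, $\mathbb R_+$, $\mathbb R_-$ or $\mathbb R$. Its dual cone in $\mathbb R^{(I)}$ is denoted by $O^*$.

**Theorem 3.1.** *Let $I$ be countable and let $S\subseteq\mathbb R^I$ be a closed subspace. The following statements are equivalent.*

- (a) *$S$ has no infinite line.*
- (b) *Over $S$, and over every finite extension of $S$, we have $v(P)=v(D)$ for every admissible family such that (P) and (D) are feasible.*
- (c) *Every feasible linear program over $S$ satisfies $v(P)=v(D)$.*
- (d) *For every orthant $O$, the cone $S^\perp+O^*$ is weak\* closed, that is, $(S\cap O)^*=S^\perp+O^*$.*

Statement (d) is the Farkas lemma. It says that the closedness condition (4a) of [5] holds whenever the $f_i$ are indicator functions of closed convex cones. The theorem is proved in Section 3.4.

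### 3.2. Limits of elementary vectors

In this subsection and the next, $I$ is countable and $S$ has no infinite line.

**Lemma 3.1.** *Let $A\subseteq F$ be finite dimensional subspaces of $V$. There are a nonempty finite set $J\subseteq I$ and an integer $m$ with the following property. Let $B\subseteq B'$ be bases for $F+\langle J\rangle$ and $F$, respectively, and let $\tau\in F+\langle J\rangle$ satisfy $\pi_{B'}(\tau)\notin A$. Then the vectors $\pi_B(a_k)$ have fewer than $m$ points in $A+\mathbb R\tau$.*

**Proof.** Suppose not. Let $J_1\subseteq J_2\subseteq\cdots$ be nonempty finite sets with union $I$. For each $m$ there are $B_m\subseteq B'_m$ and $\tau_m$ as in the statement, for $J=J_m$, with at least $2m$ points. There is an infinite set $M$ of integers such that one of the following holds:

- (α) for every $m\in M$, at least $m$ of these points lie in $A$;
- (β) for every $m\in M$, at least $m$ of these points do not lie in $A$.

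Call a finite set $T$ *good* if, for infinitely many $m\in M$, the set $B_m\cup T$ lies in a base $B'$ for $F$ which, in case (β), satisfies $\pi_{B'}(\tau_m)\notin A$. The empty set is good. In case (α) every finite set independent over $F$ is good, because $B_m\cup T$ is independent over $F$ once $T\subseteq J_m$.

We show that every good $T$ lies in a good $T'$ with $P(F,T')\neq P(F,T)$. The union of the resulting chain then contradicts Lemma 2.1.

Choose $m>|P(F,T)|$ and $B'$ as in the definition of a good set. The map $\pi_{B'}$ is the identity on $A$, and in case (β) it is injective on $A+\mathbb R\tau_m$. Hence some $t=\pi_{B'}(a_k)$ spans a point outside $P(F,T)$, with $t\notin A$ in case (β). Let $C$ be the circuit over $F+\langle T\rangle$ in $(B'\setminus T)\cup\{k\}$. Its trace lies in $t+\langle T\rangle$. For each $l\in C$, the set $T_l:=T\cup(C\setminus\{l\})$ is independent over $F$, and $\mathbb Rt\in P(F,T_l)$. This settles case (α).

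In case (β), take any of the infinitely many $m'\in M$ for which $T\cup C\subseteq J_{m'}$ and a base $B''\supseteq B_{m'}\cup T$ for $F$ satisfies $\pi_{B''}(\tau_{m'})\notin A$. Choose a base $B^\flat$ for $F+\langle T\cup C\rangle$ with $B_{m'}\subseteq B^\flat\subseteq B''\setminus T$. Then
$$\tau':=\pi_{B^\flat}(\tau_{m'})\notin A+\langle T\rangle .$$
Since $t\notin A$, the set $C$ is independent over $A+\langle T\rangle$. Therefore
$$\bigcap_{l\in C}(A+\langle T_l\rangle)=A+\langle T\rangle,$$
and $\tau'\notin A+\langle T_l\rangle$ for some $l$. The base $B^\flat\cup T_l$ for $F$ then projects $\tau_{m'}$ outside $A$. One index $l$ serves for infinitely many $m'$, and this $T_l$ is good. □

**Theorem 3.2.** *Assume that $\dim S\ge2$. Let $g^n$ be elementary vectors of $S$ such that $g_k:=[g_k^n]\neq0$ for every $k\in I$. Then there are vectors $x^n\in S$ such that the ratios $[x_k^n]/g_k$, $k\in I$, take finitely many values in $\mathbb K$, and at least two.*

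**Proof.** Suppose that there are no such vectors.

Let $E$ be a finite dimensional subspace containing some $a_k$. For almost all $n$, the zero set of $g^n$ contains a base for $E$. We call a limit projection $\pi$ obtained from such bases *adapted*. It satisfies $g(\pi a_k)=g_k$, where $g=[g^n]$ is regarded as a functional on $\widehat E$.

Call a functional $x$ on $\widehat E$ *simple* if $x(\pi a_k)/g_k$ takes finitely many values. Since $x\circ\pi$ is represented by a sequence in $S$, our supposition gives:

$$\text{for adapted }\pi,\text{ every simple functional has a constant ratio } x(\pi a_k)/g_k. \tag{1}$$

We will construct a nonzero simple functional that vanishes at some $\pi a_k$.

*Step 1: a maximal line.* Let $U$ be a plane spanned by two of the $a_k$. Call a finite set $Z$ with $\langle Z\rangle\cap U=0$ *wild* if, for some limit projection $\pi$ onto $U+\langle Z\rangle$, the vectors $\pi a_k$ have infinitely many points modulo $\widehat{\langle Z\rangle}$.

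The empty set is wild. Otherwise, for an adapted projection onto $U$, every functional on $\widehat U$ would be simple, contrary to (1).

By Lemma 2.1, $P(U,Z)$ cannot grow infinitely often along an increasing sequence of wild sets. Hence there is a wild $Z$ such that

$$P(U,Z')=P(U,Z)\quad\text{for every wild }Z'\supseteq Z. \tag{2}$$

Put $A:=\langle Z\rangle$ and $F:=U\oplus A$. A point of the plane $F/A$ is *old* if it is spanned by the image of some $a_k\in F$, and *new* otherwise. There are finitely many old points.

A *screen* is a set $Y=B\cup\{l\}$, where $B$ is finite and independent over $F$, and $a_l\in t+\langle B\rangle$ for some $t\in F$ that spans a new point modulo $A$. Then $A+\langle Y\rangle$ is a hyperplane of $F+\langle Y\rangle$. Let $x_Y$ be a functional on $F+\langle Y\rangle$ with this kernel, so that $x_Y=x_Y\circ\pi_B$.

Enlarging $B$, while keeping it finite and independent over $F$, gives a screen whose functional extends $x_Y$. In this way a screen can be enlarged until it spans, together with $F$, any prescribed space $F+\langle W\rangle$ with $W\supseteq Y$ finite.

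*Step 2: screens annihilate infinite families.* Let $Y$ be a screen and let $\pi$ be a limit projection onto $E:=F+\langle Y\rangle$. Suppose that some of the $\pi a_k$ are, modulo $\widehat A$, in general position in $H\subseteq \widehat E/\widehat A$. Suppose also that the projection onto $\widehat F/\widehat A$ along some base $D$ of limit elements has rank two on $H$. We claim that

$$x_Y \text{ vanishes on } H. \tag{3}$$

Assume that it does not. Let $C$ be the circuit over $F$ in $Y$, put $F':=F+\langle C\rangle$, and work modulo $\widehat A$. The kernel of $x_Y$ in $\widehat{F'}$ is spanned by $C$.

The set $Y\setminus C$ is a base for $\widehat{F'}$, and it does not project $H$ into this kernel. The set $D$ contains a base for $\widehat{F'}$ whose projection has rank at least two on $H$. By Lemma A.2, a single base of limit elements has both properties.

The image of $H$ under its projection contains a vector outside the span of $C$, and a nonzero vector $h$ inside that span. Choose $l\in C$ whose coefficient in $h$ is nonzero. The two vectors remain independent modulo the span of $C\setminus\{l\}$. By Remark 2.1, the set $Z\cup(C\setminus\{l\})$ is wild. Modulo this set, $a_l$ spans a new point. This contradicts (2) and proves (3).

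*Step 3: a triangular system of screens.* For every $r$ there are screens $Y_i=B_i\cup\{l_i\}$, circuits $C_i$ over $A$ containing $l_i$, and indices $k_i\in C_i$, for $1\le i\le r$, such that

$$a_{k_i}\in F+\langle Y_i\rangle,\qquad x_{Y_i}(a_{k_i})\ne0,\qquad \langle C_i\rangle\subseteq A+\langle Y_j\rangle\quad (j<i). \tag{4}$$

These properties persist when the screens are enlarged. Suppose that $s\geq 0$ screens have been constructed. Enlarge them so that $E:=F+\langle Y_j\rangle$ does not depend on $j$. If $s=0$, put $E:=F$.

Let $\pi'$, given by bases $D'_n$ for $F$, show that $Z$ is wild. Choose bases $D_n\subseteq D_n'$ for $E$, with limit projection $\pi$. There is an infinite set $X\subseteq I$ such that, modulo $\widehat A$,

- the vectors $\pi'a_k$, $k\in X$, span distinct points, none of them old;
- the vectors $\pi a_k$, $k\in X$, are in general position.

Apply (3), using the limit elements given by $D_n'\setminus D_n$. It yields $x_{Y_j}(\pi a_k)=0$ for $k\in X$ and $j\le s$.

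Choose a finite $X_0\subseteq X$ whose images under $\pi$ are minimally dependent modulo $\widehat A$. Pick distinct $k_{s+1},l_{s+1}\in X_0$. Fix $n$ such that the finitely many properties of $X_0$ just listed hold for the real projections $\pi_{D_n}$ and $\pi_{D'_n}$.

Take finite sets $B^\circ\subseteq D_n$ and $B_{s+1}\subseteq D_n'$ such that
$$a_k-\pi_{D_n}a_k\in\langle B^\circ\rangle,\qquad a_k-\pi_{D'_n}a_k\in\langle B_{s+1}\rangle\qquad (k\in X_0).$$
Modulo $A$, the set $X_0\cup B^\circ$ carries exactly one relation up to a scalar. Its support $C_{s+1}$ is a circuit over $A$ containing $X_0$. Replace each $Y_j$, $j\le s$, by $Y_j\cup B^\circ$, and put $Y_{s+1}:=B_{s+1}\cup\{l_{s+1}\}$. Then (4) holds for $s+1$ screens.

*Step 4: a simple functional.* Take $J$ and $m$ from Lemma 3.1 for the pair $A\subseteq F$. For each $k\in J$ that lies in a circuit over $F$ with trace outside $A$, fix one such circuit. Let $J^+$ be the union of $J$ and these circuits.

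Apply Step 3 with $r>|J^+|$. Choose a finite set $W$ containing $J^+$ and all $Y_i$ and $C_i$. Put $E:=F+\langle W\rangle$, and enlarge the screens within $W$ so that $F+\langle Y_j\rangle=E$. There are coefficients $c_j$, not all zero, such that
$$x:=\sum_j c_jx_{Y_j}\quad\text{vanishes on }\langle J^+\rangle.$$

Let $\pi$ be an adapted limit projection onto $E$, and put $p_k:=\pi a_k$. Thus $p_k=a_k$ for $k\in W$. Apply Lemma A.1 to the family $(p_k)$ in $\widehat E/\widehat A$, relative to $\widehat F/\widehat A$. It divides the attached indices into lobes. For a lobe $R$, let $e_R\in\widehat E$ represent its marker, and put
$$L_R:=\widehat A+\operatorname{span}\{p_k:k\in R\},\qquad L'_R:=\widehat F+\operatorname{span}\{p_k:k\notin R\}.$$
Then

$$L_R+L_R'=\widehat E,\qquad L_R\cap L'_R=G_R:=\widehat A+\mathbb Ke_R. \tag{5}$$

In particular, if $\sum\lambda_kp_k\in\widehat F$, then the part of this sum over $R$ lies in $G_R$. We establish five facts.

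(i) *The functional $x$ vanishes on $\widehat A$ and at every unattached $p_k$.* This holds for each $x_{Y_j}=x_{Y_j}\circ\pi_{B_j}$.

(ii) *We have $x(e_R)\ne0$ for some lobe $R$.* Let $i$ be the largest index with $c_i\neq0$. By (4), $\pi_{B_i}$ sends $a_{k_i}$ and $a_{l_i}$ to independent vectors modulo $A$. So $k_i$ lies in a lobe $R$ with $l_i\notin R$.

The part over $R$ of the relation on $C_i$ is a nonempty proper part. It therefore lies in $G_R\setminus\widehat A$, and (4) gives $x_{Y_j}(e_R)=0$ for $j<i$.

Next consider the circuit over $F$ in $B_i\cup\{k_i\}$. The part of its relation over $R$ lies in $G_R$. The functional $x_{Y_i}$ is nonzero on this part, since it vanishes on $\langle B_i\rangle$ and not at $a_{k_i}$. Hence $x(e_R)=c_ix_{Y_i}(e_R)\neq0$.

(iii) *Only finitely many lobes contain an index $k$ with $x(p_k)\ne0$.* Otherwise some $x_{Y_j}$ is nonzero at members of infinitely many different lobes. Pass to a subfamily of these in general position modulo $\widehat A$. By Lemma A.1(2), some projection onto $\widehat F/\widehat A$ has rank two on its span. This contradicts (3).

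(iv) *If $R$ meets $J$, then $x$ vanishes on $G_R$.* Let $k\in R\cap J$. As $k$ is attached, some limit projection onto $F$ sends $a_k$ outside $\widehat A$. Hence some real projection onto $F$ along a base sends it outside $A$. So $k$ lies in one of the circuits included in $J^+$. That circuit is independent over $A$, so the part of its relation over $R$ lies in $G_R\setminus \widehat A$. The functional $x$ vanishes on this part.

(v) *If $R$ misses $J$, and $D_1\subseteq R$ is a base for $G_R$ in $L_R$, then the vectors $\pi_{D_1}(p_k)$, $k\in R$, have finitely many points.* Take a circuit $C$ over $\widehat F$ that meets $R$ and has trace outside $\widehat A$. Extend $C\setminus R$ to a base $D_2\subseteq I\setminus R$ for $\widehat F$ in $L'_R$. The relation on $C$ shows that $\pi_{D_2}(e_R)\notin\widehat A$.

Since $R$ misses $J$, the set $D_2$ contains a base $D_3$ for $\widehat{F+\langle J\rangle}$ in $L_R'$. By (5), the sets $D_1\cup D_3\subseteq D_1\cup D_2$ are bases in $\widehat E$ for $\widehat{F+\langle J\rangle}$ and $\widehat F$, respectively. The map $\pi_{D_3}$ sends $G_R$ injectively onto $\widehat A+\mathbb K\tau$, where $\tau:=\pi_{D_3}(e_R)$.

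If (v) failed, the vectors $\pi_{D_1\cup D_3}(p_k)$ would have $m$ points in $\widehat A+\mathbb K\tau$, while $\pi_{D_1\cup D_2}(\tau)\notin \widehat A$. The same would hold for the real representatives at almost all $n$, contrary to Lemma 3.1.

We now modify $x$ on the finitely many lobes in (iii). By (5), we may change it on $L_R$ without changing it on $L'_R$, provided that its values on $G_R$ are kept. Such a change affects no other lobe and no marker.

If $R$ meets $J$, replace $x$ by zero on $L_R$, as (iv) permits. If $R$ misses $J$, then (v) allows us to apply Lemma A.3 to $G_R\subseteq L_R$. Its second alternative is impossible. Indeed, extending that functional by zero on $L'_R$ would give a nonzero simple functional vanishing at $p_k$ for $k\in J$, contrary to (1). So we can replace $x$ on $L_R$ by a simple extension of $x|_{G_R}$.

The resulting functional is simple by (i) and (iii), and it is nonzero by (ii). It vanishes at $p_k$ for every $k\in J$. This contradicts (1). □

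### 3.3. Conformal decomposition

Let $\Xi$ be the set of points of $[0,+\infty]^I$ that lie in the closure of $S$ in $[-\infty,+\infty]^I$. It is compact and metrizable.

**Theorem 3.3.** *Let $I$ be countable, and assume that $S$ has no infinite line.*

1. *Every $\xi\in\Xi$ is the limit of a sequence $y^n\in S$ with $0\le y^n\le\xi$.*
2. *Every nonnegative $x\in S$ can be written coordinatewise as $x=\int g\,d\mu(g)$, where $\mu$ is a $\sigma$-finite measure carried by the nonnegative elementary vectors of $S$.*

**Proof.** Fix $i\in I$, and put $\Xi_1:=\{\eta\in\Xi:\eta_i=1\}$. For $\eta\in\Xi_1$, let $\mathcal M(\eta)$ be the set of Borel probability measures $\nu$ on $\Xi_1$ such that
$$\int\zeta_k\,d\nu(\zeta)\le\eta_k\quad\text{for all }k\in I.$$
These integrals are lower semicontinuous in $\nu$. Hence the set of pairs $(\eta,\nu)$ with $\nu\in\mathcal M(\eta)$ is compact. Call $\eta$ *rigid* if $\mathcal M(\eta)$ contains only the point mass at $\eta$.

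*Step 1: a rigid point is an elementary vector of $S$.* Let $\eta$ be rigid, with zero set $Z$, and let $z^n\in S$ converge to $\eta$. If $\rho$ is a linear projection of $V$ onto $\langle Z\rangle$, then $z^n\circ\rho\to0$ coordinatewise. Subtracting $z^n\circ \rho$ and rescaling, we may assume that $z^n\in S_Z$ and $z^n_i=1$. After passing to a subsequence, $z^n$ is positive on a finite set $J_n\ni i$, where the $J_n$ increase to $I\setminus Z$.

By Theorem 2.1(2), $z^n|_{J_n}$ is a sum of nonnegative elementary vectors of $\{x|_{J_n}:x\in S_Z\}$. Extend each of them to an elementary vector of $S_Z$ by making it zero on a base for $\langle Z\cup J_n\rangle$. Discard those whose $i$th coordinate is zero, and normalize the others to have $i$th coordinate one. Their weights define a probability measure $\nu_n$ with $\int\zeta_k\,d\nu_n\le z^n_k$ for $k\in J_n$.

Every weak* cluster point of $(\nu_n)$, as a sequence of measures on $[-\infty,+\infty]^I$, belongs to $\mathcal M(\eta)$. It is therefore the point mass at $\eta$. Hence there are elementary vectors $g^n\in S_Z$ with $g^n_i=1$ and $g^n\to\eta$. If $\dim S_Z=1$, then $\eta=g^n$, as required.

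Otherwise apply Theorem 3.2 to $S_Z\subseteq\mathbb R^{I\setminus Z}$. We obtain $x^n\in S_Z$ whose ratios $r_k=[x_k^n]/g_k$, $k\notin Z$, take finitely many values, and at least two. Subtract a $\mathbb K$-multiple of $g$ and rescale, so that $r_i=0$ and $\max_k|r_k|=1$. Put
$$\eta^\pm:=\lim_{\mathcal U}(g^n\pm x^n).$$
Since $g_k(1\pm r_k)\ge0$, both points belong to $\Xi_1$. Their average is $\eta$. One of them vanishes at an index $k\notin Z$ with $|r_k|=1$, and so differs from $\eta$. This contradicts rigidity.

*Step 2: for each $\xi\in\Xi_1$, some $\mu\in\mathcal M(\xi)$ is carried by rigid points.* Choose summable weights $w_k>0$, and put
$$\Psi(\eta):=\sum_k w_k\frac{\eta_k}{1+\eta_k},$$
where the fraction equals one if $\eta_k=+\infty$. This function is continuous. By strict concavity and monotonicity, $\int\Psi\,d\nu<\Psi(\eta)$ for every $\nu\in\mathcal M(\eta)$ other than the point mass at $\eta$. Thus the non-rigid points form the union of the projections $N_m$ of the compact sets
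$$\Big\{(\eta,\nu):\ \nu\in\mathcal M(\eta),\ \int\Psi\,d\nu\le\Psi(\eta)-1/m\Big\}.$$
Each of these sets has a Borel selection $\eta\mapsto\nu_\eta$ on $N_m$, by the Kuratowski–Ryll-Nardzewski theorem [16].

Let $\mu$ minimize $\int\Psi\,d\mu$ over $\mathcal M(\xi)$. If $\mu(N_m)>0$, replace $\mu|_{N_m}$ by $\int_{N_m}\nu_\eta\,d\mu(\eta)$. The new measure lies in $\mathcal M(\xi)$ and has a smaller integral. Hence $\mu(N_m)=0$ for all $m$.

*Step 3: proof of (1).* The measure $\mu$ is carried by $S$, so every coordinate is finite almost everywhere. Given $\epsilon>0$, choose finite bounds $M_k$ such that the set $G:=\{\eta:\eta_k\le M_k\text{ for all }k\}$ has $\mu(G)>1-\epsilon$. The vector $y:=\int_G\eta\,d\mu$ is annihilated by $S^\perp$. Hence $y\in S$, $0\le y\le\xi$ and $y_i>1-\epsilon$.

It follows that for every $\xi\in\Xi$, every $i$ and every $\alpha$ with $0<\alpha<\xi_i$, there is $y\in S$ with $0\le y\le\xi$ and $y_i\geq\alpha$. If $\xi_i$ is finite, this is a rescaling. If $\xi_i=+\infty$ and $z^n\in S$ converges to $\xi$, apply the finite case to a cluster point of $2\alpha z^n/z^n_i$, which lies in $\Xi$ below $\xi$.

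Since $\xi-y\in\Xi$, we can repeat the construction for any finite list of indices and add the resulting vectors. This proves (1).

*Step 4: proof of (2).* Enumerate $I$. If $x_i>0$ at the first index $i$, Steps 1 and 2, after scaling, give a finite measure on nonnegative elementary vectors whose integral $y\in S$ satisfies $y\le x$ and $y_i=x_i$. If $x_i=0$, take the zero measure. Continue with $x-y$ and the next index, and add all the measures. □

### 3.4. Zero duality gap

**Proof of Theorem 3.1.** (a)⇒(b). By Lemma 2.1 it suffices to treat $S$ itself. Let $x^0$ and $v^0$ be primal and dual feasible. Replace $f_i(t)$ by
$$f_i(x_i^0+t)-v_i^0(x_i^0+t)+f_i^*(v_i^0).$$
This changes $v(P)$ and $v(D)$ by the same finite constant. So we may assume that $f_i\ge0$ for all $i$ and that $\sum_if_i(0)<+\infty$.

Let finite sets $J_n$ increase to $I$. The orthogonal complement of $\{x|_{J_n}:x\in S\}$ consists of the vectors of $S^\perp$ supported in $J_n$. Since $-f_i^*(0)\ge0$, Theorem 2.1(1) gives $x^n\in S$ with
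$$\sum_{i\in J_n}f_i(x^n_i)\le v(D)+1/n .$$
Pass to a subsequence converging to some $\xi\in[-\infty,+\infty]^I$. Changing the signs of coordinates does not affect (a), so we may assume that $\xi\in\Xi$. Put $f_i(+\infty):=\lim_{t\to+\infty}f_i(t)$. Lower semicontinuity gives
$$\sum_i f_i(\xi_i)\le v(D)<+\infty .$$

Take $y^n$ from Theorem 3.3(1). By convexity, $f_i(y_i^n)\le f_i(0)+f_i(\xi_i)$. Also $f_i(y^n_i)\to f_i(\xi_i)$, since a closed convex function of one variable is continuous on its domain. Dominated convergence yields
$$v(P)\le\lim_n\sum_if_i(y^n_i)=\sum_if_i(\xi_i)\le v(D).$$

(b)⇒(c). Let $p$ be the value of a feasible linear program. By weak duality we may assume that $p$ is finite. Let $\sigma_i$ be the support function of $T_i$. Over the extension $\{(x,\langle c,x\rangle):x\in S\}$, minimize
$$\max\{\langle c,x\rangle,\,p-1\}+\sum_i\delta_{T_i}(x_i).$$
This problem has value $p$, and zero is dual feasible. By (b), for each $\epsilon\in(0,1)$ there are $s\in[0,1]$ and $w\in\mathbb R^{(I)}$ such that $w+sc\in S^\perp$ and
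$$(1-s)(p-1)-\sum_i\sigma_i(w_i)>p-\epsilon .$$
If $s=0$, primal feasibility gives $\sum_i\sigma_i(w_i)\ge0$, which contradicts this inequality. Hence $s>0$. The vector $c+w/s\in S^\perp$ has dual value $-s^{-1}\sum_i\sigma_i(w_i)>p-\epsilon$ in the original program.

(c)⇒(d). If $c\in(S\cap O)^*$, the minimum of $\langle c,x\rangle$ over $S\cap O$ is zero. The dual problem is therefore feasible, which means that $c\in S^\perp+O^*$.

(d)⇒(a). Suppose that $Z$ gives an infinite line. Some sequence of its points converges from one side. So there are a basis $\bar c,\bar d$ of $V/\langle Z\rangle$, distinct indices $k_n$, scalars $\alpha_n\ne0$ and positive numbers $\theta_n\to0$ such that
$$\alpha_na_{k_n}=\bar c+\theta_n\bar d\quad\text{modulo }\langle Z\rangle .$$
Define $O$ by $x_k=0$ for $k\in Z$ and $\alpha_nx_{k_n}\ge0$ for all $n$. Any representative $c\in\mathbb R^{(I)}$ of $\bar c$ is nonnegative on $S\cap O$. But $\bar c$ is not a finite nonnegative combination of the vectors $\bar c+\theta_n\bar d$. Thus $c\notin S^\perp+O^*$. □

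For the Farkas lemma, countability can be removed.

**Corollary 3.1.** *Let $I$ be arbitrary. Then statements (a) and (d) are equivalent. If they hold, $O$ is an orthant and $c\in\mathbb R^{(I)}\setminus(S^\perp+O^*)$, then some elementary vector $y$ of $S$ satisfies $y\in O$ and $\langle c,y\rangle<0$.*

**Proof.** The proof of (d)⇒(a) did not use countability. Assume (a). It suffices to construct $y$.

The image $\Gamma$ of $O^*$ in $V$ is the convex cone generated by a family $(b_k)$ of vectors of the form $\pm a_i$. Let $d$ be the class of $-c$, so that $-d\notin\Gamma$. By Zorn's lemma there is a maximal subspace $N$, spanned by some of the $b_k$, such that $-d\notin\Gamma+N$. By maximality, each $b_k\notin N$ satisfies

$$b_k\in\epsilon_kd+\Gamma+N\quad\text{for some }\epsilon_k>0. \tag{6}$$

Fix $b_j\notin N$. Each relation (6) uses finitely many generators. So $b_j$ belongs to a countable family of generators outside $N$ that contains, modulo $N$, all generators used in the relations of its members. Adjoin $d$, and regard this family in its span in $V/N$. By Lemma 2.1 it has no infinite line, and $-d$ is not in its convex cone.

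Theorem 3.1(d) and Theorem 3.3(2) give an elementary functional that is nonnegative on this family and positive at $d$. By (6), it is positive at every member. Since it is elementary, the span has dimension one.

Thus every $b_j$ equals $\beta_jd$ modulo $N$. Moreover $\beta_j\ge0$, because $-d\notin\Gamma+N$. Extend $N$ to a hyperplane of $V$ that is spanned by some of the $a_i$ and misses $d$. The functional $y$ with this kernel and with $y(d)=1$ has the required properties. □

**Corollary 3.2.** *Let $I$ be countable and $S=\{x:Mx=0\}$, where each row of $M$ has finitely many nonzero entries. Statements (a)–(d) hold if either*

1. *each column of $M$ has at most two nonzero entries, or*
2. *$M$ is totally unimodular.*

**Proof.** The space $S^\perp$ is the span of the rows of $M$. Suppose that $m\geq 3$ of the $a_k$ span distinct points of a plane $V/\langle Z\rangle$. Their relations modulo $\langle Z\rangle$ form a space of dimension $m-2$, in which each nonzero relation has at least three terms. This space is obtained from finitely many rows by setting the variables in $Z$ to zero and eliminating all but the $m$ chosen variables.

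In case (1), eliminating a variable either deletes a row or merges two rows. Each column therefore keeps at most two nonzero entries. Hence $3(m-2)\le2m$, and $m\le6$. In case (2) we have $m\le3$, because a regular matroid has no $U_{2,4}$ minor [13]. □

Case (1) includes flows with arbitrary gains on countable locally finite networks. Supplies and demands can be included through additional variables with unit columns, fixed by indicator functions.

The first example below shows that absence of an infinite line is strictly weaker than a bound on the length of lines.

**Example 3.1.** Consider two stocks with states $s_n=(p_n,q_n)$, $n\ge0$, and increments $u_n=s_n-s_{n-1}$. Let $S$ have the coordinates $p_n$, $q_n$ and
$$w_{n,m}=(p_n-p_{n-1})+m(q_n-q_{n-1}),\qquad n\ge1,\quad 0\le m\le n.$$
Setting $u_j=0$ for $j<n$ and $s_j=0$ for $j\ge n$ leaves a plane on which $w_{n,0},\dots,w_{n,n}$ are pairwise non-proportional. So there are finite lines of every length.

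Now let $S_Z$ be any plane. If it contains a nonzero vector of finite support, then all but finitely many coordinates vanish at that vector. They are therefore proportional on $S_Z$.

Suppose that it contains no such vector. If $x\in S_Z$ and $s_n(x)=0$, replacing the later states by zero gives a finitely supported vector of $S_Z$. Hence the earlier states of $x$ vanish. The kernels of the maps $s_n$ on $S_Z$ thus decrease, and they are zero from some index $N$ on. Consequently no state coordinate with $n\ge N$ belongs to $Z$.

For $j>N$ and $x\in S_Z$, consider the trajectory that is zero before time $j$ and equals $u_j(x)$ from time $j$ on. It belongs to $S_Z$ and vanishes at time $N$, so $u_j(x)=0$. Again there are only finitely many points. Thus $S$ has no infinite line, and Theorem 3.1 applies.

**Example 3.2.** Let $S$ be the space of constant sequences indexed by $0,1,2,\dots$. It has no infinite line. Put $f_k(t)=2^{-k}\max\{t,0\}$ for $k\ge1$.

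If $f_0(t)=\max\{1-t,0\}$, then $v(P)=1$. The dual maximizes $\sum_{k\ge1}v_k$ over finitely supported vectors with $0\le v_k\le2^{-k}$. Its value is one and is not attained. So the gap is zero, although the constraint qualification of [5, Corollary 3.1], which would give attainment, fails.

If $f_0(t)=-t$, then $v(P)=0$ and $v(D)=-\infty$. If instead $f_k=\delta_{[k,+\infty)}$ for all $k$, then $v(P)=+\infty$ and $v(D)=0$. Hence neither feasibility assumption in Theorem 3.1(b) can be dropped.

## 4. Conclusion

For countably many variables, one excluded minor decides whether linear programming duality holds over a closed subspace without a constraint qualification. When that minor is absent, monotropic duality holds for all admissible costs with feasible primal and dual problems, and vectors decompose conformally into elementary vectors. When it is present, sign constraints and a linear objective already produce a gap.

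Two questions remain. We do not know whether the implication (a)⇒(b) holds for uncountable index sets, although (a)⇔(d) does. We also do not know whether excluding an infinite line gives the Farkas lemma for finitary oriented matroids that are not representable over $\mathbb R$.

## Appendix

Here $L$ is a finite dimensional space over an infinite field, $(p_k)_{k\in Q}$ is a possibly infinite family in $L$, and $L=E+\langle Q\rangle$. Bases and circuits are taken over $E$.

An index is *attached* if it lies in a circuit with nonzero trace. Equivalently, $\pi_B(p_k)\ne0$ for some base $B$. The first lemma is a rooted form of standard facts about 2-separations and Tutte's linking theorem [13,14].

**Lemma A.1.** *The attached indices can be partitioned into sets $R$, called lobes, with the following properties.*

1. *The space $\langle R\rangle\cap(E+\langle Q\setminus R\rangle)$ has dimension one. A vector $e_R$ spanning it is called the marker of $R$.*
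2. *Two attached indices $k,l$ lie in different lobes if and only if $\pi_B(p_k)$ and $\pi_B(p_l)$ are linearly independent for some base $B$.*

**Proof.** Adjoin a basis of $E$ to the family. An index is attached exactly when it shares a circuit of the resulting matroid with an adjoined vector. So the unattached indices form a union of connected components. Their span is a direct complement of the span of $E$ and the attached vectors [13, Chapter 4]. We may therefore assume that every index is attached.

Put
$$\kappa(R):=\dim\big(\langle R\rangle\cap(E+\langle Q\setminus R\rangle)\big)=\dim\langle R\rangle+\dim(E+\langle Q\setminus R\rangle)-\dim L .$$
This function is submodular. If $R\neq\emptyset$, take a circuit with nonzero trace that meets $R$. The part of its relation over $R$ is nonzero, so $\kappa(R)\ge1$.

It follows that singletons have $\kappa=1$, and that two intersecting sets with $\kappa=1$ have a union with $\kappa=1$. The union of all such sets containing a given index has the same span as a finite subunion, so it also has $\kappa=1$. These maximal sets are the lobes, and (1) holds.

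For a lobe $R$ and a base $B$,
$$|B\cap R|\ge\dim L-\dim(E+\langle Q\setminus R\rangle)=\dim\langle R\rangle-1 .$$
So $\pi_B$ has rank at most one on $\langle R\rangle$.

Conversely, suppose that no base makes the projections of $p_k$ and $p_l$ independent. If $p_k$ and $p_l$ are proportional, then $\kappa(\{k,l\})=1$. Otherwise they span a plane $H$, and no base for $E$ is independent over $H$.

We use Edmonds' matroid intersection theorem [17]: the largest size of a common independent set of two matroids is the minimum of $r_1(R)+r_2(Q\setminus R)$. For finite ranks it extends to infinite ground sets by compactness. Applied to independence over $H$ and over $E$, it gives a set $R$ with
$$\dim\big((H+\langle R\rangle)\cap(E+\langle Q\setminus R\rangle)\big)\le1 .$$
This forces $R\ne\emptyset$. Hence $\kappa(R)=1$, and the displayed intersection lies in $\langle R\rangle$. Since $L=\langle R\rangle+E+\langle Q\setminus R\rangle$, we obtain $H\subseteq\langle R\rangle$. Therefore $\kappa(R\cup\{k,l\})=1$, and $k,l$ lie in one lobe. □

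The next proof uses the Cauchy–Binet expansion familiar from weighted least squares [18].

**Lemma A.2.** *Let $H\subseteq L$ be a subspace and let $\varphi$ be a functional on $E$. Suppose that $\varphi\circ\pi_{B_0}$ does not vanish on $H$, and that $\pi_{B_1}$ has rank at least two on $H$. Then some base $B\subseteq B_0\cup B_1$ has both properties.*

**Proof.** We may assume that $Q=B_0\cup B_1$. Let $\psi_1,\dots,\psi_s$ be a basis of the functionals that vanish on $E$. For scalars $w=(w_k)$ put
$$y_j:=\sum_kw_k\psi_j(p_k)p_k,\qquad \Delta(w):=\det[\psi_i(y_j)].$$
When $\Delta(w)\neq0$, let $\pi_w$ be the projection onto $E$ along the span of the $y_j$. It depends rationally on $w$, and equals $\pi_B$ when $w$ is the characteristic vector of a base $B$. Hence some $\pi_w$ has both properties.

Choose $h,h'\in H$ and a functional $\varphi'$ on $E$ such that
$$\beta(\pi):=\varphi(\pi h)\varphi'(\pi h')-\varphi(\pi h')\varphi'(\pi h)$$
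is nonzero at $\pi=\pi_w$. Extend $\varphi$ and $\varphi'$ to $L$. Expanding the $y_j$ gives
$$\Delta(w)\beta(\pi_w)=(\varphi\wedge\varphi'\wedge\psi_1\wedge\dots\wedge\psi_s)(h,h',y_1,\dots,y_s)=\sum_B\Big(\prod_{k\in B}w_k\Big)d_B^2\,\beta(\pi_B).$$
Here $B$ runs over the bases, and $d_B=\det[\psi_j(p_k)]_{j\le s,\,k\in B}$. So $\beta(\pi_B)\ne0$ for some $B$, and this base has both properties. □

**Lemma A.3.** *Let $g$ be a functional on $L$ with $g(p_k)\neq0$ for all $k$. Call a functional $x$ simple if $x(p_k)/g(p_k)$ takes finitely many values. Suppose that, for every base $B$, the vectors $\pi_B(p_k)$ have finitely many points. Then either every functional on $E$ has a simple extension to $L$, or some nonzero simple functional vanishes on $E$.*

**Proof.** There are finitely many lobes. Otherwise, choose members of different lobes in general position. Lemma A.1(2) and Remark 2.1 would then give a projection with infinitely many points.

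If $g(e_R)=0$ for some lobe $R$, take the functional that equals $g$ on $\langle R\rangle$ and zero on $E+\langle Q\setminus R\rangle$. It gives the second alternative.

Otherwise, extend a given functional on $E$ by composing it with any $\pi_B$. The extension $x$ vanishes at the unattached vectors. For each lobe in turn, replace $x$ on $\langle R\rangle$ by $(x(e_R)/g(e_R))\,g$, and leave it unchanged on $E+\langle Q\setminus R\rangle$. This is well defined by Lemma A.1(1), and the result is a simple extension. □

## References

[1] R.T. Rockafellar, Monotropic programming: descent algorithms and duality, in: Nonlinear Programming 4, Academic Press, 1981, pp. 327–366.

[2] R.T. Rockafellar, Network Flows and Monotropic Optimization, Wiley, 1984.

[3] D.P. Bertsekas, Extended monotropic programming and duality, J. Optim. Theory Appl. 139 (2008) 209–225.

[4] R.I. Boţ, E.R. Csetnek, On a zero duality gap result in extended monotropic programming, J. Optim. Theory Appl. 147 (2010) 473–482.

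[5] R.S. Burachik, S.N. Majeed, Strong duality for generalized monotropic programming in infinite dimensions, J. Math. Anal. Appl. 400 (2013) 541–557.

[6] J.M. Borwein, R.S. Burachik, L. Yao, Conditions for zero duality gap in convex programming, J. Nonlinear Convex Anal. 15 (2014) 167–190.

[7] D.T. Luc, M. Volle, Duality for extended infinite monotropic optimization problems, Math. Program. 189 (2021) 409–432.

[8] H.E. Romeijn, R.L. Smith, J.C. Bean, Duality in infinite dimensional linear programming, Math. Program. 53 (1992) 79–97.

[9] A. Ghate, Duality in countably infinite monotropic programs, SIAM J. Optim. 27 (2017) 2010–2033.

[10] R.J. Duffin, L.A. Karlovitz, An infinite linear program with a duality gap, Management Sci. 12 (1965) 122–134.

[11] A. Basu, K. Martin, C.T. Ryan, Projection: a unified approach to semi-infinite linear programs and duality in convex programming, Math. Oper. Res. 40 (2015) 146–170.

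[12] N. Bowler, A. Joó, Circuit-partition of infinite matroids, arXiv:2406.12811, 2024.

[13] J. Oxley, Matroid Theory, second ed., Oxford University Press, 2011.

[14] W.H. Cunningham, J. Edmonds, A combinatorial decomposition theory, Canad. J. Math. 32 (1980) 734–765.

[15] R.R. Phelps, Lectures on Choquet's Theorem, second ed., Springer, 2001.

[16] A.S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

[17] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[18] A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990) 165–170.
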